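# Exact Distributed Feedback Linearization for Equality-Constrained Optimization: One Derivative per Hop

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback linearization yields an ideal optimization dynamics that, once feasible, preserves consensus and nonlinear equality constraints. Its input is nonlocal, and the existing distributed realization approximates it by singular perturbation. This paper asks whether the approximation is necessary. On a graph of diameter $D\ge2$, we prove that a finite-dimensional, locally Lipschitz distributed system can reproduce the ideal dynamics exactly for all regular problems with $C^{\kappa,1}$ data if and only if $\kappa\ge D$. The realization relays derivatives of the local data and loses one derivative at each hop. With more smoothness, a second exact realization has polynomial size and preserves local exponential stability for every positive gain. Below the threshold, a generic constraint prevents any given algorithm from moving across the feasible set without violating it. For $1\le\kappa<D$, gain $1/\tau$, and bounded memory and speed, the minimax constraint violation is exactly of order $\tau^{(\kappa+1)D/(D-\kappa)}$, whereas singular perturbation incurs a violation of order at least $\tau$.

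**Keywords:** distributed optimization, nonlinear equality constraints, feedback linearization, metric entropy.

## 1 Introduction

In constrained distributed optimization, agents must agree on a decision that satisfies constraints which none of them knows in full. If the decision is used while it is being computed, feasibility matters along the whole trajectory.

In the centralized setting, feedback linearization (FL) provides this property by choosing the multipliers so that the constraint residual follows an assigned dynamics (Cerone et al., 2025; Zhang et al., 2025). Ren et al. (2026) carried the design over to networks. Since the ideal input depends on the data of all agents, they track it with a fast dynamics of time constant $\tau$. This singular-perturbation (SP) realization converges locally for small $\tau$, but it recovers the assigned output dynamics only as $\tau\to0$. Time-scale separation plays the same role in other distributed emulations of centralized systems (Lee and Shim, 2020; Carnevale et al., 2024).

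Exactness is available in some neighboring settings. Linear dynamic average consensus is exact for signals with a known model (Kia et al., 2019). Discontinuous sliding-mode protocols are exact for signals with a bounded derivative of some order (Chen et al., 2012; Aldana-López et al., 2021). Violation-free flows exist when the agents own separate variables and share separable constraints (Mestres and Cortés, 2023; Tan et al., 2024). These results do not give a Lipschitz dynamics that keeps all agents at one moving point of a nonlinear manifold. Nor is such a dynamics excluded by the lower bounds on convergence time of Olshevsky and Tsitsiklis (2010), Scaman et al. (2017), or Sun and Hong (2018).

In this paper, we determine when the ideal FL dynamics has an exact distributed realization, and how well feasibility can be maintained when it does not. To our knowledge, these questions have not been studied. We make three contributions.

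- We construct an exact realization for $C^{D,1}$ data, where $D$ is the graph diameter. A second realization, for smoother data, has a state dimension per agent that is polynomial in $D$ and independent of the number of agents. It requires no gain condition. Both handle local and coupled constraints.
- We show that the smoothness threshold is sharp, regardless of the finite memory, the local computations, and the initialization available to the agents.
- Below the threshold, we prove matching upper and lower bounds on the constraint violation attainable at a given gain.

The constructions use iterated Lie derivatives and dynamic extension (Isidori, 1995), together with summation over trees as in Vogels et al. (2021). The lower bounds combine a propagation estimate in the spirit of Lieb and Robinson (1972) with the entropy comparison of Kolmogorov and Tikhomirov (1959).

Section 2 states the model. Sections 3 and 4 give the realizations for local and coupled constraints, and Section 5 establishes their optimality. Sections 6 and 7 contain a discussion and conclusions. The theorems are proved in the Appendices.

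**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $D^+$ for the upper Dini derivative. A map is $C^{k,1}$ if it is $C^k$ and its $k$-th derivative is locally Lipschitz. The $a$-th entry of $x_i$ is $x_{i,a}$.

## 2 Problem Formulation

Consider agents $1,\dots,N$ on a graph $\mathcal G$ with neighbor sets $\mathcal N_i$ and Laplacian $L_{\mathcal G}$, and let $L=L_{\mathcal G}\otimes I_d$.

**Assumption 1.** $\mathcal G$ is a connected undirected graph of diameter $D\ge2$.

Agent $i$ holds a variable $x_i\in\mathbb R^d$ and the *data* $f_i:\mathbb R^d\to\mathbb R$ and $h_i:\mathbb R^d\to\mathbb R^{r_i}$, where $r_i=0$ is allowed. The problem with local constraints is

$$\min\ f(x):=\sum_i f_i(x_i)\quad\text{s.t.}\quad Lx=0,\quad h_i(x_i)=0\ \ \forall i. \tag{$\mathcal P_{\rm d}$}$$

In the coupled problem $\mathcal P_{\rm c}$, all $r_i$ are equal and the last constraint is replaced by $\sum_i h_i(x_i)=0$.

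For $\mathcal P_{\rm d}$, let $J_i$ be the Jacobian of $h_i$, and set $J=\operatorname{col}(J_i(x_i))$ and $\tilde J=\operatorname{blkdiag}(J_i(x_i))$. The output is $y=\operatorname{col}(Lx,h_1(x_1),\dots,h_N(x_N))$. The ideal FL dynamics of Ren et al. (2026) is

$$\dot x=-\nabla f(x)-v-\tilde J^\top\mu,\qquad v\in\operatorname{Im}L\text{ and }\mu\text{ chosen so that }\dot y=G(y). \tag{1}$$

We fix $\sigma\in(0,1/2]$ and consider (1) on the regular set $\mathcal X_\sigma=\{x:JJ^\top\succ\sigma^2I\}$.

**Assumption 2.** $G=\operatorname{col}(G_g,G_{h,1},\dots,G_{h,N})$ acts blockwise on $y$. Here $G_g(y_g)=-(I_N\otimes K)y_g$ for a matrix $K$, and each $G_{h,i}$ is $C^\infty$ with $G_{h,i}(0)=0$.

Both assumptions hold throughout.

**Remark 1.** The form of $G_g$ is already forced in the SP realization, where $G_g$ is continuous, is separable across agents, vanishes at zero, and preserves $\operatorname{Im}L$. The last property says that $\sum_i y_i=0$ implies $\sum_iG_{g,i}(y_i)=0$. Taking two nonzero blocks gives $G_{g,i}(a)=-G_{g,j}(-a)$ for $i\ne j$. Since $N\ge3$, all $G_{g,i}$ coincide. Taking three nonzero blocks gives additivity, and continuity gives linearity.

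**Definition 1.** A *distributed realization* assigns to each problem a system

$$\dot\xi_i=\Phi_i\big(\xi_j:j\in\mathcal N_i\cup\{i\}\big),\qquad \xi_i\in\mathbb R^n,$$

in which $x_i$ consists of the first $d$ entries of $\xi_i$. Each $\Phi_i$ is locally Lipschitz. It may depend arbitrarily on the graph, the design parameters, and the data of agent $i$ and its neighbors, but on no other data. The realization is *exact* if every solution of (1) in $\mathcal X_\sigma$ is the $x$-component of one of its solutions.

**Remark 2.** An agent may thus transmit any locally Lipschitz function of its state built from its own data. The SP realization for $\mathcal P_{\rm d}$ has this form. Allowing $c$ instantaneous exchanges per evaluation of the vector field amounts to replacing $\mathcal G$ by its $c$-th power, and $D$ by $\lceil D/c\rceil$.

## 3 Distributed Local Equality Constraints

We first show that the nonlocal part of (1) is a single input common to all agents. We then realize this input in two ways.

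### 3.1 Broadcast Form of the Ideal Dynamics

Choose $\chi\in C^\infty(\mathbb R)$ with $\chi(\lambda)=1/\lambda$ for $\lambda\ge\sigma^2$. The matrix function $P\mapsto\chi(P)$ is $C^\infty$ on symmetric matrices. With $b_i=G_{h,i}(h_i(x_i))+J_iKx_i$, define

$$\psi_i(x_i)=\Big(\tfrac1N(\nabla f_i-Kx_i),\ J_i^\top J_i,\ J_i^\top b_i\Big),\qquad W(g,P,u)=-g+\chi(P)(u+Pg).$$

**Lemma 1.** On $\mathcal X_\sigma$, the dynamics (1) is equivalent to

$$\dot x_i=V_i(x):=-Kx_i+W(\Psi(x)),\qquad \Psi(x):=\sum_j\psi_j(x_j). \tag{2}$$

*Proof.* The matrices $L$ and $I_N\otimes K$ commute. Hence $L\dot x=G_g(Lx)$ holds exactly when $\dot x_i+Kx_i$ equals a common vector $w$. The remaining output equations then read $Jw=b:=\operatorname{col}(b_i)$.

Write $\Psi=(g,P,u)$, so that $P=J^\top J$ and $u=J^\top b$. A vector lies in $\operatorname{Im}L$ exactly when its blocks sum to zero. Thus $v$ and $\mu$ as in (1) exist exactly when $w+g\in\operatorname{Im}J^\top$. The unique solution of these conditions is

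$$w+g=P^\dagger J^\top(b+Jg)=P^\dagger(u+Pg).$$

Finally, $\chi(P)=P^\dagger$ on $\operatorname{Im}J^\top$. ∎

The field $V$ is defined on all of $\mathbb R^{Nd}$, and $C^{\kappa,1}$ data give $\psi_i\in C^{\kappa-1,1}$.

### 3.2 Exact Realization with Minimal Smoothness

An agent can keep an exact copy of a moving quantity if it knows its time derivative. By Lemma 1, such derivatives are determined by spatial derivatives of the data and by the input $w$, which the agent already applies to itself.

For a function $\theta(s)$, let $X_0\theta=-\frac{\partial\theta}{\partial s}Ks$ and $X_a\theta=\partial\theta/\partial s_a$ for $1\le a\le d$. For words $\alpha$ over $\{0,\dots,d\}$, with length $|\alpha|$, define $\psi_i^\emptyset=\psi_i$ and $\psi_i^{a\alpha}=X_a\psi_i^\alpha$. For any family $Z=(Z^\alpha)$ and $w\in\mathbb R^d$, write

$$(w\star Z)^\alpha=Z^{0\alpha}+\sum_{a=1}^dw_aZ^{a\alpha}.$$

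Along $\dot x_i=-Kx_i+w$, the chain rule gives $\frac{d}{dt}\psi_i^\alpha=(w\star\psi_i)^\alpha$.

For each agent $o$, fix a shortest-path tree rooted at $o$. Let $\mathcal C_o(i)$ and $\mathcal D_o(i)$ be the children and the proper descendants of $i$ in this tree. Agent $i$ stores a variable $z_{oi}^\alpha$ for each $o$ and each $|\alpha|<\operatorname{dist}(o,i)$, and runs

$$\begin{aligned}
S_{oi}^\alpha&=\sum_{j\in\mathcal C_o(i)}\big(\psi_j^\alpha(x_j)+z_{oj}^\alpha\big),&&|\alpha|\le\operatorname{dist}(o,i),\\
\dot x_i&=-Kx_i+w_i,&&w_i=W\big(\psi_i(x_i)+S_{ii}^\emptyset\big),\\
\dot z_{oi}^\alpha&=(w_i\star S_{oi})^\alpha-\gamma\big(z_{oi}^\alpha-S_{oi}^\alpha\big),&&|\alpha|<\operatorname{dist}(o,i).
\end{aligned}\tag{3}$$

The maximal word length drops by one at each hop toward $o$. For example, take the path $1$–$2$–$3$ with no constraints and $K=0$. Agent 2 keeps a copy of $\nabla f_3(x_3)/3$ by integrating $\nabla^2f_3(x_3)w_2/3$, and agent 1 reads this copy.

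Define the errors

$$e_{oi}^\alpha=z_{oi}^\alpha-\sum_{j\in\mathcal D_o(i)}\psi_j^\alpha(x_j),\qquad |e|_*=\sum_{o,i,\alpha}2^{\operatorname{dist}(o,i)}\|e_{oi}^\alpha\|.$$

**Theorem 1.** Suppose the data are $C^{D,1}$. For every $\gamma\ge0$, system (3) is an exact distributed realization: the set $\{e=0\}$ is invariant, and $\dot x=V(x)$ on it.

Moreover, for every compact $\mathcal K\subset\mathbb R^{Nd}$ there is $c>0$, independent of $\gamma$, such that if $\gamma>2c$ and $|e(0)|_*\le1$, then

$$|e(t)|_*\le\exp\big(-(\gamma/2-c)t\big)|e(0)|_*,\qquad\|\dot x-V(x)\|\le c|e(t)|_*,$$

as long as $x$ remains in $\mathcal K$.

**Remark 3.** For any $x(0)$, setting $z_{oi}^\alpha=S_{oi}^\alpha$ from the leaves upward achieves $e(0)=0$ in $D-1$ communication rounds. The network then follows the ideal trajectory, with the same limit and the same convergence rate. A feasible trajectory stays feasible while it is regular.

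### 3.3 Exact Realization with Polynomial Size and Arbitrary Gain

The size of (3) is exponential in $D$, and its attractivity requires $\gamma>2c$. We remove both restrictions by placing integrators in front of $w$.

Fix one shortest-path tree, with root $o$ and depth $R\le D$. Let $\ell_i$, $\pi(i)$, $\mathcal C(i)$, and $\mathcal D(i)$ denote the depth, parent, children, and proper descendants of $i$. On functions of $(s,w^0,\dots,w^{2R-1})$, where each $w^k\in\mathbb R^d$, define

$$Y_0=(-Ks+w^0)\cdot\partial_s+\sum_{k=0}^{2R-2}w^{k+1}\cdot\partial_{w^k},\qquad Y_a=\frac{\partial}{\partial w^{2R-1}_a}\quad(1\le a\le d).$$

Set $\bar\psi_i^\emptyset=\psi_i(s)$ and $\bar\psi_i^{a\alpha}=Y_a\bar\psi_i^\alpha$. Call a word of length at most $4R$ *active* if it has no nonzero letter, or if it has exactly one nonzero letter and length greater than $2R$. There are $O(dR^2)$ active words.

**Lemma 2.** Let $\psi_i\in C^{4R}$ and $|\alpha|\le4R$. Then $\bar\psi_i^\alpha$ depends only on $s$ and on the $w^k$ with $k<|\alpha|$. It vanishes unless $\alpha$ is active.

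*Proof.* The function $\bar\psi_i^\alpha$ is a polynomial in the $w^k$ with coefficients depending on $s$. Give the entries of $w^k$ weight $k+1$. Then $Y_0$ raises the weighted degree by at most one, and each other $Y_a$ lowers it by at least $2R$. If $\alpha$ has $m$ nonzero letters, the degree is at most $|\alpha|-m(2R+1)$, and the polynomial vanishes when this number is negative. ∎

Let $Z^\alpha$ be a free variable for active $\alpha$ and zero for inactive $\alpha$. Define the formal time derivatives of $W$ by

$$\Gamma_0=W(Z^\emptyset),\qquad \Gamma_{k+1}=\sum_\alpha\frac{\partial\Gamma_k}{\partial Z^\alpha}(w^{2R}\star Z)^\alpha+\sum_l\frac{\partial\Gamma_k}{\partial w^l}w^{l+1}\quad(k\le3R). \tag{4}$$

By induction, $\Gamma_k$ is smooth and depends only on the $Z^\alpha$ with $|\alpha|\le k$ and the $w^l$ with $l<k$. Indeed, the first sum introduces $w^{2R}$ only through words of length greater than $2R$.

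Agent $i$ stores $x_i$ and $w_i^0,\dots,w_i^{3R-\ell_i}$. Put $\bar x_i=(x_i,w_i^0,\dots,w_i^{2R-1})$. Each $i\ne o$ also stores $z_i^\alpha$ for active words with $|\alpha|\le3R+\ell_i$, and we set $z_i^\alpha=0$ for inactive words. Let

$$S_i^\alpha=\sum_{j\in\mathcal C(i)}\big(\bar\psi_j^\alpha(\bar x_j)+z_j^\alpha\big).$$

Let $\hat\Gamma_k$ be $\Gamma_k$ evaluated at $Z^\alpha=\bar\psi_o^\alpha(\bar x_o)+S_o^\alpha$ and $w^l=w_o^l$. The root can compute it for $k\le3R+1$. The dynamics is

$$\begin{aligned}
\dot x_i&=-Kx_i+w_i^0,\\
\dot w_i^k&=w_{\pi(i)}^{k+1}-\gamma\big(w_i^k-w_{\pi(i)}^k\big),&&i\ne o,\\
\dot z_i^\alpha&=(w_i^{2R}\star S_i)^\alpha-\gamma\big(z_i^\alpha-S_i^\alpha\big),&&i\ne o,\ \alpha\text{ active},\\
\dot w_o^k&=w_o^{k+1},&&k<3R,\\
\dot w_o^{3R}&=\hat\Gamma_{3R+1}-\sum_{k=0}^{3R}\binom{3R+1}{k}\gamma^{3R+1-k}\big(w_o^k-\hat\Gamma_k\big).
\end{aligned}\tag{5}$$

**Theorem 2.** Suppose the data are $C^{4R+1,1}$, and let $\gamma>0$ be arbitrary. Then (5) is an exact distributed realization with $O(d^3R^2)$ states per agent. There are global, locally bi-Lipschitz coordinates $(x,\epsilon)$ with the following properties.

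1. For every compact set of states and every $\beta\in(0,\gamma)$, there is $C$ such that, while the state remains in that set,
$$\|\epsilon(t)\|\le C\exp(-\beta t)\|\epsilon(0)\|,\qquad\|\dot x-V(x)\|\le C\|\epsilon(t)\|.$$
2. If $x^*\in\mathcal X_\sigma$ is locally exponentially stable for (1) with rate $\beta_{\rm FL}$, then $(x^*,0)$ is locally exponentially stable for (5) with every rate below $\min\{\beta_{\rm FL},\gamma\}$.

## 4 Coupled Equality Constraints

Ren et al. (2026) treat $\mathcal P_{\rm c}$ by lifting it with auxiliary variables. Here the aggregate residual can be regulated directly.

Take $y=\operatorname{col}(Lx,\sum_ih_i(x_i))$ and $G=\operatorname{col}(G_g,G_h)$, where $G_h$ is smooth and $G_h(0)=0$. Define the ideal dynamics by (1) with the same multiplier $\mu_i$ at every agent, and define $\mathcal X_\sigma$ using $J=\sum_iJ_i(x_i)$.

**Corollary 1.** Theorems 1 and 2 hold for this dynamics with

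$$\psi_i=\Big(\tfrac1N(\nabla f_i-Kx_i),\,h_i,\,J_i,\,J_iKx_i\Big),\qquad W(g,h,J,u)=-g+J^\top\chi(JJ^\top)\big(G_h(h)+u+Jg\big).$$

*Proof.* As in Lemma 1, the dynamics is $\dot x_i=-Kx_i+w$, where now $w+g\in\operatorname{Im}J^\top$ and $Jw=G_h(h)+u$. Solving for $w$ gives (2). The proofs of both theorems use only (2), the smoothness of $W$ and $\psi_i$, and the fact that $\psi_i$ has $O(d^2)$ entries. ∎

For both problems, a feasible ideal trajectory has the form $x=\mathbf 1_N\otimes s$, where $s$ follows the projected gradient flow of $\frac1N\sum_if_i$.

## 5 Fundamental Limits

In this section $d\ge2$. We show that the smoothness in Theorem 1 is necessary, and then quantify what is possible with less.

### 5.1 Necessity of One Derivative per Hop

Label the agents so that $\operatorname{dist}(1,N)=D$. For a function $\phi$ supported in $[0,1]$, consider

$$f_i(s)=\tfrac12\|s-s^*\|^2,\quad s^*=(2,0,\dots,0),\qquad h_1(s)=s_2-\phi(s_1), \tag{6}$$

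with no constraint at the other agents. Setting $h_i=0$ for $i\ne1$ makes this an instance of $\mathcal P_{\rm c}$ as well. Every point is regular, and $s^*$ is the unique global minimizer.

If $|\phi|,|\phi'|\le1/2$, the ideal trajectory from the origin satisfies

$$\dot s_1=\frac{2-s_1-\phi\phi'}{1+(\phi')^2}\ge\frac15\quad\text{whenever }s_1\le\frac32. \tag{7}$$

Hence $s_1(t)\ge3/2$ for $t\ge8$.

Given a distributed realization, call $\phi$ *passable* if some solution for (6) satisfies $y\equiv0$ on an interval $[0,T]$, with $x_{N,1}(0)\le0$ and $x_{N,1}(T)>1$. This solution need not follow the ideal dynamics, and its initial state may depend on all the data.

**Theorem 3.** For every distributed realization, the passable functions form a meagre subset of the Banach space of $C^D$ functions supported in $[0,1]$.

**Corollary 2.** For either $\mathcal P_{\rm d}$ or $\mathcal P_{\rm c}$, and any integer $\kappa\ge1$, a distributed realization that is exact for all $C^{\kappa,1}$ data exists if and only if $\kappa\ge D$.

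*Proof.* Theorem 1 and Corollary 1 give sufficiency. If $\kappa<D$, then $C^D\subset C^{\kappa,1}$. By (7), exactness would make an open ball of functions passable. This contradicts Theorem 3 and Baire's theorem. ∎

### 5.2 Optimal Constraint Violation at Finite Gain

Fix $M\ge2$ and $T\ge8$. Let $\mathfrak P_\kappa$ be the class of problems $\mathcal P_{\rm d}$ such that:

- the derivatives of $f_i$ and $h_i$ of orders $1,\dots,\kappa$ are $M$-Lipschitz on $\mathbb R^d$;
- $h_i(0)=0$, $\|\nabla f_i(0)\|\le M$, and $\|J_i(0)\|\le M$;
- $JJ^\top\succeq4\sigma^2I$ at all feasible points.

The ideal trajectory $x^{\rm FL}=\mathbf 1_N\otimes s$ from the origin does not depend on $G$. Since $\|\dot s\|\le M(1+\|s\|)$, it exists on $[0,T]$ and stays in a ball common to the whole class.

Fix a memory $n$ and a speed bound $B$. A realization, together with a choice of initial state for each problem, is *$\tau$-admissible* if the following hold for every problem in $\mathfrak P_\kappa$. Each $\Phi_i$ is $(1/\tau)$-Lipschitz in the maximum norm, and on $[0,T]$,

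$$x(0)=0,\qquad|\xi(0)|_\infty\le B,\qquad|\dot\xi(t)|_\infty\le B,\qquad\|x(t)-x^{\rm FL}(t)\|\le\tfrac12 .$$

The last condition excludes remaining feasible by standing still. Define

$$\mathcal E_\kappa(\tau)=\inf_{\tau\text{-admissible}}\ \sup_{\mathfrak P_\kappa}\ \max_{0\le t\le T}\|y(t)\|.$$

**Theorem 4.** Let $\kappa\ge1$ be an integer, and let $n$ and $B$ be sufficiently large. There are $c,C,\tau_0>0$ such that, for $0<\tau<\tau_0$,

$$c\,\tau^{\frac{(\kappa+1)D}{D-\kappa}}\le\mathcal E_\kappa(\tau)\le C\,\tau^{\frac{(\kappa+1)D}{D-\kappa}}\quad\text{if }\kappa<D,\qquad\mathcal E_\kappa(\tau)=0\quad\text{if }\kappa\ge D.$$

The constants depend only on $\mathcal G,d,\kappa,M,\sigma,T,n,B$. For $\kappa<D$, the upper bound is attained with exact consensus and with $\|x-x^{\rm FL}\|=O(\tau^{\kappa D/(D-\kappa)})$.

To attain the bound, each agent smooths its own data at a scale of order $\tau^{D/(D-\kappa)}$. The network then runs a rescaled version of (3) on the smoothed problem.

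## 6 Discussion

### 6.1 Comparison with Singular Perturbation

For $G(y)=-ky$, the integrator state of the SP realization obeys $\dot z=(k/\tau)K_0y$, with a fixed gain matrix $K_0\succ0$. Therefore

$$\max_{[0,T]}\|y\|\ge\frac{\tau}{kT}\big\|K_0^{-1}(z(T)-z(0))\big\|.$$

Its violation is at least of order $\tau$ whenever the multipliers must change by a fixed amount. By Theorem 4, Lipschitz gradients and Jacobians already permit the order $\tau^{2D/(D-1)}$. In addition, the stability theorem for the SP realization requires a problem-dependent bound $\tau<\tau^*$, while Theorem 2 holds for every gain.

### 6.2 Scope of the Results

The realizations need fixed spanning trees and higher derivatives of the data, and their messages are larger than those of the SP realization. Exactness is a continuous-time property, so numerical integration introduces an error, as it does for (1) itself. The lower bounds use Lipschitz continuity and do not apply to sliding-mode protocols. We have not determined the sharp dependence of the constants in Theorem 4 on the graph.

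## 7 Conclusions

The ideal FL dynamics has an exact, locally Lipschitz distributed realization precisely when the data supply one derivative for each hop across the network, the last derivative being Lipschitz. With $\kappa<D$ such derivatives, the optimal violation at gain $1/\tau$ has exponent $(\kappa+1)D/(D-\kappa)$. It remains open whether polynomial size and stability at arbitrary gain can be achieved at the minimal smoothness $C^{D,1}$.

## Appendix A. Proof of Theorem 1

Every word in a nonempty sum in (3) has length at most $D-1$, and $\psi_j\in C^{D-1,1}$. Hence the vector field is locally Lipschitz. Each agent uses only its own and its neighbors' states and data.

Let $E_{oi}^\alpha=\sum_{j\in\mathcal C_o(i)}e_{oj}^\alpha$. The subtrees rooted at the children of $i$ partition $\mathcal D_o(i)$, so

$$S_{oi}^\alpha=\sum_{j\in\mathcal D_o(i)}\psi_j^\alpha(x_j)+E_{oi}^\alpha,\qquad w_i=W\big(\Psi(x)+E_{ii}^\emptyset\big). \tag{8}$$

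If $\mathcal D_o(i)\ne\emptyset$, the words stored for $(o,i)$ have length at most $D-2$, so the corresponding $\psi_j^\alpha$ are $C^1$. The chain rule and (8) give

$$\dot e_{oi}^\alpha=-\gamma e_{oi}^\alpha+\gamma E_{oi}^\alpha+(w_i\star E_{oi})^\alpha+\sum_{j\in\mathcal D_o(i)}\sum_{a=1}^d(w_i-w_j)_a\,\psi_j^{a\alpha}(x_j). \tag{9}$$

At $e=0$, all $w_i$ equal $W(\Psi(x))$, and the right side of (9) vanishes. Thus every solution of (2), together with $e\equiv0$, solves (3). Uniqueness gives invariance, and Lemma 1 gives exactness.

Each agent other than the root has one parent in a given tree, and the parent's weight in $|\cdot|_*$ is half its own. Summing over the stored indices therefore gives

$$\sum_{o,i,\alpha}2^{\operatorname{dist}(o,i)}\|E_{oi}^\alpha\|\le\tfrac12|e|_*.$$

For $x\in\mathcal K$ and $|e|_*\le1$, equation (8) shows that $w_i$ is bounded and that $w_i-W(\Psi(x))=O(|e|_*)$, uniformly in $\gamma$. This proves the bound on $\dot x-V(x)$. It also shows that the last two terms of (9) are $O(|e|_*)$. Hence

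$$D^+|e|_*\le-(\gamma/2-c)|e|_*$$

for a suitable $c$. When $\gamma>2c$, the bound $|e|_*\le1$ persists, and the estimate follows. ∎

## Appendix B. Proof of Theorem 2

The functions $\bar\psi_j^\alpha$ are locally Lipschitz for $|\alpha|\le4R$ and $C^1$ for $|\alpha|<4R$. Thus (5) satisfies Definition 1. Each of the $O(dR^2)$ active words carries $O(d^2)$ numbers, which gives the state count.

Let $\Psi^\alpha=\sum_j\bar\psi_j^\alpha(\bar x_j)$. By Lemma 2, it vanishes for inactive words. Let $\Theta_k$ be $\Gamma_k$ evaluated at $Z^\alpha=\Psi^\alpha$ and $w^l=w_o^l$. Define $\epsilon=(\tilde w,e,\eta)$ by

$$\tilde w_i^k=w_i^k-w_o^k,\qquad e_i^\alpha=z_i^\alpha-\sum_{j\in\mathcal D(i)}\bar\psi_j^\alpha(\bar x_j),\qquad\eta^k=w_o^k-\Theta_k\quad(k\le3R),$$

where $i\ne o$, with the convention $\tilde w_o=0$.

By Lemma 2, $\Theta_k$ depends only on $x$ and on the $w_j^l$ with $l<k$. Given $(x,\epsilon)$, we can therefore recover $w_o^k$ and $w_i^k$ by induction on $k$, and then recover $z$. This change of coordinates and its inverse are locally Lipschitz.

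Fix a compact set of states. The $O(\cdot)$ terms below are uniform on it, with constants that may depend on $\gamma$. First,

$$\dot{\tilde w}_i^k=-\gamma\tilde w_i^k+\gamma\tilde w_{\pi(i)}^k+\tilde w_{\pi(i)}^{k+1}. \tag{10}$$

Next, $\dot w_j^k=w_j^{k+1}+O(\|\tilde w\|)$ for $k<2R$, and $w_j^{2R}=w_o^{2R}+O(\|\tilde w\|)$. The definitions of $Y_0,\dots,Y_d$ then give

$$\tfrac{d}{dt}\bar\psi_j^\alpha(\bar x_j)=(w_o^{2R}\star\bar\psi_j)^\alpha+O(\|\tilde w\|),\qquad|\alpha|<4R. \tag{11}$$

An agent with descendants stores only words shorter than $4R$, so (11) applies to the sum in $e_i^\alpha$. As in (8), $S_i^\alpha=\sum_{j\in\mathcal D(i)}\bar\psi_j^\alpha+\sum_{j\in\mathcal C(i)}e_j^\alpha$. Hence

$$\dot e_i^\alpha=-\gamma e_i^\alpha+O\Big(\|\tilde w\|+\sum_{j\in\mathcal C(i)}\|e_j\|\Big). \tag{12}$$

Summing (11) over $j$ and using (4) gives $\dot\Theta_k=\Theta_{k+1}+O(\|\tilde w\|)$ for $k\le3R$. Also, $\hat\Gamma_k=\Theta_k+O(\|e\|)$ for $k\le3R+1$. Consequently,

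$$\dot\eta=(A_\gamma\otimes I_d)\eta+O(\|\tilde w\|+\|e\|), \tag{13}$$

where $A_\gamma$ is the companion matrix of $(\lambda+\gamma)^{3R+1}$. Finally, since $\Theta_0=W(\Psi(x))$,

$$\dot x_i=V_i(x)+\eta^0+\tilde w_i^0. \tag{14}$$

Order the blocks of $\epsilon$ as follows: the $\tilde w_i$ by increasing depth, then the $e_i$ by decreasing depth, and then $\eta$. By (10), (12), and (13), each block has a linear part whose only eigenvalue is $-\gamma$, and its forcing is bounded by earlier blocks. For $\beta<\beta'<\gamma$, we can thus choose norms on the blocks $\epsilon_b$ such that

$$D^+|\epsilon_b|\le-\beta'|\epsilon_b|+C\sum_{b'<b}|\epsilon_{b'}|.$$

For small $\theta>0$, the function $U=\sum_b\theta^b|\epsilon_b|$ satisfies

$$D^+U\le-\Big(\beta'-\frac{C\theta}{1-\theta}\Big)U\le-\beta U.$$

Together with (14), this proves assertion 1. In particular, $\{\epsilon=0\}$ is invariant and the realization is exact.

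For assertion 2, the field $V$ is $C^1$. Differentiating its flow with respect to the initial point at $x^*$ gives $\|\exp(tV'(x^*))\|\le C\exp(-\beta_{\rm FL}t)$. Take $\beta<\beta'<\min\{\beta_{\rm FL},\gamma\}$. In a suitable norm, (14) yields

$$D^+|x-x^*|\le-\beta'|x-x^*|+C\|\epsilon\|$$

near $x^*$. Append $x-x^*$ as the last block in $U$. Small sublevel sets of the enlarged function are forward invariant, and $D^+U\le-\beta U$ on them. ∎

## Appendix C. Proof of Theorem 3

We first bound the number of distinguishable trajectories that the data of agent 1 can induce at agent $N$.

**Lemma 3.** Let $\Lambda\ge1$, $B,T>0$, and $\nu=2nN$. Consider a family of $C^1$ curves $(\xi_i)_{i\ne1}$ on $[0,T]$, with $\xi_i\in\mathbb R^n$, such that:

(a) $|\xi_i(0)|_\infty\le B$ for all $i\ne1$. For $i\in\mathcal N_1$, also $|\dot\xi_i(0)|_\infty\le B$, and $\dot\xi_i$ is $\Lambda B$-Lipschitz in time in the maximum norm.

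(b) For any two members $\xi,\tilde\xi$ and any $i$ with $\operatorname{dist}(1,i)\ge2$,
$$|\dot\xi_i-\dot{\tilde\xi}_i|_\infty\le\Lambda\max_{j\in\mathcal N_i\cup\{i\}}|\xi_j-\tilde\xi_j|_\infty.$$

There is $Q_0=Q_0(\nu,T,D)$ such that, for every integer $Q\ge\max\{Q_0,32\nu T\Lambda\}$, any list of $2^Q$ members contains two with

$$\max_{[0,T]}|\xi_N-\tilde\xi_N|_\infty\le3a,\qquad a:=B(4\Lambda)^D(8\nu T/Q)^{D+1}. \tag{15}$$

*Proof.* Put $\Delta=8\nu T/Q\le1/(4\Lambda)$ and $a_\ell=B\Delta(4\Lambda\Delta)^\ell$. Then $a_1\ge\dots\ge a_D=a$. Form a vector $Z(t)$ from the entries $\xi_i/a_{\operatorname{dist}(1,i)}$ for $i\ne1$ and $\Delta\dot\xi_i/a_1$ for $i\in\mathcal N_1$. Its dimension is at most $\nu$.

Suppose two members satisfy $|Z(t_0)-\tilde Z(t_0)|_\infty\le1$. Let $U$ be the maximum of $|Z-\tilde Z|_\infty$ on $[t_0,t_0+\Delta]\cap[0,T]$.

For $i\in\mathcal N_1$, condition (a) bounds the scaled velocity difference on this interval by $1+2\Lambda B\Delta^2/a_1=3/2$. Integration bounds the scaled state difference by $5/2$.

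For $i$ at distance $\ell\ge2$ from agent 1, all neighbors are at distance at least $\ell-1$. Condition (b) then bounds the scaled state difference by

$$1+\Lambda\Delta\,\frac{a_{\ell-1}}{a_\ell}\,U=1+\frac U4.$$

Hence $U\le\max\{5/2,\,1+U/4\}$, which gives $U\le5/2$.

Partition the $Z$-space into half-open unit cubes, and record the cube that each member occupies at the times $k\Delta<T$. By (a), there are at most $(2B/a+2)^\nu$ initial cubes. Members that share a cube at one recorded time are within $5/2$ of each other at the next, so they then occupy at most $4^\nu$ cubes. The number of records is therefore at most

$$(2B/a+2)^\nu\,4^{\nu T/\Delta}\le\Big(2\big(Q/(8\nu T)\big)^{D+1}+2\Big)^\nu\,2^{Q/4}.$$

This is less than $2^Q$ for $Q\ge Q_0(\nu,T,D)$. Two members of the list then have the same record, and the bound $U\le5/2$ on each interval gives (15). ∎

The trajectory of agent $N$ nearly determines the constraint. Let $\phi,\tilde\phi$ be $m$-Lipschitz and supported in $[0,1]$. Suppose that the associated curves satisfy (15), that $x_{N,1}$ takes every value in $[0,1]$, and that

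$$|x_{N,2}-\phi(x_{N,1})|\le\varepsilon,\qquad|\tilde x_{N,2}-\tilde\phi(\tilde x_{N,1})|\le\varepsilon.$$

For $u\in[0,1]$, choose a time at which $x_{N,1}=u$. The triangle inequality through $x_{N,2}$, $\tilde x_{N,2}$, and $\tilde\phi(\tilde x_{N,1})$ gives

$$\sup|\phi-\tilde\phi|\le2\varepsilon+3(1+m)a. \tag{16}$$

Fix a nonzero $p\in C_c^\infty((0,1))$ whose derivatives of orders $0,\dots,D$ are bounded by $1/2$, and let $p_0=\max|p|$. For $\omega\in\{0,1\}^Q$, define

$$p_\omega(u)=\sum_{k=1}^Q\omega_k\,p(Qu-k+1).$$

Then $|p_\omega^{(l)}|\le Q^l/2$ for $l\le D$, and distinct $p_\omega$ are at uniform distance $p_0$.

Now fix a realization. For an integer $m\ge1$ and a rational $T>0$, let $\mathcal A_{m,T}$ consist of the $m$-Lipschitz functions whose passability is witnessed on $[0,T]$ by a solution with $|\xi|_\infty,|\dot\xi|_\infty\le m$ and with $\dot\xi$ being $m$-Lipschitz.

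These countably many sets cover the passable functions. Indeed, a solution of a locally Lipschitz system is bounded and has a Lipschitz derivative on a compact interval, and the strict inequality $x_{N,1}(T)>1$ allows $T$ to be taken rational. It remains to show that each $\mathcal A_{m,T}$ is nowhere dense.

For $\operatorname{dist}(1,i)\ge2$, the field $\Phi_i$ does not depend on $\phi$. These fields have a common Lipschitz constant $\Lambda\ge1$ on the cube $|\xi|_\infty\le m$. Thus Lemma 3 applies to the witnesses, with $B=m$.

Suppose $\mathcal A_{m,T}$ is dense in a $C^D$ ball centered at $\phi_0$. For a small $c>0$ independent of $Q$, this ball contains all $2^Q$ functions $\phi_0+cQ^{-D}p_\omega$. By density, $\mathcal A_{m,T}$ contains $2^Q$ functions at pairwise uniform distance at least $cp_0Q^{-D}/2$.

Their witnesses have $y\equiv0$, so (16) applies with $\varepsilon=0$. By Lemma 3, two of the functions are within $3(1+m)a=O(Q^{-D-1})$ of each other. This is a contradiction for large $Q$. ∎

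## Appendix D. Proof of Theorem 4

**Lower bound.** Let $\kappa<D$, and take a $\tau$-admissible realization with worst-case violation $\varepsilon$. The $2^Q$ problems (6) with $\phi=Q^{-(\kappa+1)}p_\omega$ belong to $\mathfrak P_\kappa$ and satisfy $|\phi|,|\phi'|\le1/2$.

Their solutions meet the hypotheses of Lemma 3 with $\Lambda=1/\tau$. Condition (a) follows from the bounds on the initial state, speed, and gain. Condition (b) holds because the fields at distance at least two from agent 1 do not depend on $\omega$.

By (7) and admissibility, $x_{N,1}$ takes every value in $[0,1]$. Since $h_1$ is $2$-Lipschitz and $\mathcal G$ is connected,

$$|h_1(x_N)|\le|h_1(x_1)|+2\|x_N-x_1\|\le C_1\varepsilon,$$

where $C_1$ depends only on $\mathcal G$.

Let $Q$ be the least positive integer with

$$Q^{D-\kappa}\ge9p_0^{-1}B\,4^D(8\nu T)^{D+1}\tau^{-D}.$$

Then $9a\le p_0Q^{-(\kappa+1)}$, and $Q$ is of order $\tau^{-D/(D-\kappa)}$. Because $\kappa\ge1$, we have $Q\tau\to\infty$ as $\tau\to0$. Thus Lemma 3 applies for small $\tau$, and (16) with $m=1/2$ gives

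$$p_0Q^{-(\kappa+1)}\le2C_1\varepsilon+\tfrac92a\le2C_1\varepsilon+\tfrac12p_0Q^{-(\kappa+1)}.$$

Hence $\varepsilon\ge p_0Q^{-(\kappa+1)}/(4C_1)\ge c\,\tau^{(\kappa+1)D/(D-\kappa)}$.

**Upper bound.** Let $\kappa<D$, take $G(y)=-y$, and put $\delta=\theta^{D/(D-\kappa)}$ for small $\theta>0$. All constants below are uniform over $\mathfrak P_\kappa$ and independent of $\theta$.

Choose a signed kernel $\rho\in C_c^\infty(\mathbb R^d)$ with integral one and vanishing moments of orders $1,\dots,\kappa$. Each agent replaces $u\in\{f_i,h_i\}$ by its convolution $u^\delta$ with $\delta^{-d}\rho(\cdot/\delta)$. Taylor's formula and differentiation of the kernel give, respectively,

$$\begin{aligned}\|\nabla^k(u^\delta-u)\|&\le C\delta^{\kappa+1-k},&&0\le k\le\kappa,\\ \|\nabla^ku^\delta\|&\le C\delta^{\kappa+1-k},&&\kappa<k\le D+1.\end{aligned}\tag{17}$$

Let $V^\delta$ and $y^\delta$ be the field (2) and the output of the smoothed problem. On any fixed ball, $V$ is uniformly Lipschitz and $V^\delta-V=O(\delta^\kappa)$. By Gronwall's inequality, the solution of $\dot x=V^\delta(x)$ with $x(0)=0$ exists on $[0,T]$ and satisfies $\|x-x^{\rm FL}\|\le C\delta^\kappa$.

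For small $\theta$, this solution therefore lies in the regular set of the smoothed problem. Lemma 1 gives $y^\delta(t)=\exp(-t)y^\delta(0)$. In particular, $Lx\equiv0$. By (17), both $y^\delta(0)$ and $y-y^\delta$ are $O(\delta^{\kappa+1})$, so

$$\max_{[0,T]}\|y\|\le C\delta^{\kappa+1}. \tag{18}$$

It remains to realize this trajectory with bounded speed and gain $C/\theta$. For $k\le D$, we have $D(k-\kappa)\le k(D-\kappa)$. Thus (17) bounds the $k$-th derivatives of $(s,h_i^\delta,\nabla f_i^\delta,J_i^\delta)$ on fixed balls by

$$C\max\{1,\delta^{\kappa-k}\}\le C\theta^{-k},\qquad0\le k\le D.$$

The smoothed $\psi_i$ is a fixed smooth function of these quantities, so the chain rule gives the same bounds for it. Each $\psi_i^\alpha$ is a combination of derivatives of $\psi_i$ of order at most $|\alpha|$, with polynomial coefficients. Hence, on fixed balls,

$$\|\psi_i^\alpha\|\le C\theta^{-|\alpha|},\qquad\operatorname{Lip}(\psi_i^\alpha)\le C\theta^{-|\alpha|-1},\qquad|\alpha|\le D-1. \tag{19}$$

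Run (3) on the smoothed data with $\gamma=1$ and $e(0)=0$, using the states $\hat z_{oi}^\alpha=\theta^{|\alpha|+1}z_{oi}^\alpha$. With $\hat S_{oi}^\alpha=\theta^{|\alpha|+1}S_{oi}^\alpha$, the equations become

$$\dot x_i=-x_i+w_i,\qquad w_i=W\big(\psi_i+\theta^{-1}\hat S_{ii}^\emptyset\big),\qquad\dot{\hat z}_{oi}^\alpha=\big(w_i\star\theta^{-1}\hat S_{oi}\big)^\alpha-\hat z_{oi}^\alpha+\hat S_{oi}^\alpha.$$

By Theorem 1 and (19), the solution stays in a box $\{|x|_\infty\le C_0,\ |\hat z|_\infty\le C_0\theta\}$ common to the whole class.

On this box, (19) shows that each $\theta^{-1}\hat S_{oi}^\alpha$ is bounded by $C$ and is $(C/\theta)$-Lipschitz. These two properties are preserved, with larger constants, by sums, products, and composition with $W$. The whole vector field is therefore bounded by some $C_2$ and is $(C_2/\theta)$-Lipschitz on the box.

Precompose the field with the coordinatewise projection onto the box. This makes both bounds global, and it changes neither the locality of the field nor the solution. Set $\theta=C_2\tau$, and pad the local states with zero entries. The realization is then $\tau$-admissible for large $n,B$ and small $\tau$, and (18) is the claimed upper bound.

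If $\kappa\ge D$, then (19) holds with $\theta=1$ for the original data. The same construction without smoothing gives $y\equiv0$ at a fixed gain. Hence $\mathcal E_\kappa(\tau)=0$ for small $\tau$. ∎
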